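\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Lrn}{\mathrm{Lrn}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\kl}[2]{\mathrm{kl}(#1\,\|\,#2)}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Information a Sufficient Statistic Memorizes,\\ the Information it Learns, and their Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
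Achille, Paolini, Mbeng and Soatto identify the structure of a learning task with the model that minimizes the training loss plus $\beta$ times its Kolmogorov complexity. We ask how much of this model describes the distribution of the data, and how much only the sample. For every distribution, sample size $N$, label set $\Y$ and level $\beta>1$, we prove that the memorized information is at most $O(\log(N|\Y|)/(\beta-1))$ times the learned information, up to logarithmic terms. We determine the optimal leading constant both for fixed $\beta$ and for large $\beta$. In the worst case, memorization gives way to learning at $\beta\approx\log N$, rather than at $\beta=1$. The bounds extend to any parametric model with bounded loss whose training cannot be improved upon, even by an ensemble of two. Finally, we show that two samples of one distribution can be at maximal task distance, even when almost nothing is memorized.
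\end{abstract}

\section{Introduction}

A model trained on a finite dataset holds two kinds of information. Some would be just as useful if the dataset were drawn again, such as what a cat looks like. The rest belongs to the draw, such as the presence of one odd photograph. The usual remedy for the second kind is to penalize complexity. Achille, Paolini, Mbeng and Soatto \cite{apms} take this remedy to its limit: they define the structure of a task as a predictor that minimizes the loss plus $\beta$ times its Kolmogorov complexity. Storing a random label saves no more than it costs, so they place the onset of overfitting at $\beta=1$.

Is the optimal model free of memorization above this level? If not, how much of it can be memorized? Do two samples of the same distribution have the same structure? We answer these questions for finite samples. Our contributions are the following.

\begin{enumerate}
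\item We split the complexity of the optimal model into \emph{memorized} and \emph{learned} information, and prove that the first is bounded by a multiple of the second (Theorem~\ref{thm:main}). The multiple depends only on $\beta$ and $\log(N|\Y|)$. Nothing is assumed about the noise, or about whether the distribution can be learned.

\item We show that the multiple is \emph{optimal}, including its leading constant, at both ends of the range of $\beta$. It is $\log_2(N|\Y|)/(\beta-1)$ for fixed $\beta$ (Proposition~\ref{prop:experts}), and $\log(N|\Y|)/(2\beta)$ when $\beta$ is a large multiple of $\log(N|\Y|)$ (Proposition~\ref{prop:tail}). With binary labels, the optimal model can be almost entirely memorized whenever $\beta=o(\log N)$.

\item We show that the asymmetric \emph{distance} from a dataset to a fresh sample of the same distribution can be as large as the distance from the empty dataset (Theorem~\ref{thm:distance}).

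\item We extend the upper bound to the \emph{information in the parameters} of a model class under an arbitrary training algorithm (Theorem~\ref{thm:general}). This also gives a generalization bound that charges for the learned information only (Corollary~\ref{cor:gap}).
\end{enumerate}

\subsubsection*{Organization of the paper}

Sections~\ref{sec:mem} and~\ref{sec:distance} work with Kolmogorov complexity, first for one dataset and then for two. Section~\ref{sec:weights} treats parametric models and explains the mechanism behind the upper bounds. All proofs are in the appendix.

\subsubsection*{Related work}

Our measure of memorization, the mutual information between the model and the sample for a fixed distribution, is that of \cite{bassily,brown}. Its separation from information about the distribution appears in \cite{brown,fkl} and, in terms of Kolmogorov complexity, in \cite{morris}, where both parts are estimated for language models. Following the long-tail theory of \cite{feldman}, the works \cite{brown,fkl} prove lower bounds: on particular problems, every accurate learner memorizes. We prove an upper bound that holds for every problem.

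We know of two earlier kinds of upper bound for penalized learners. For the Gibbs algorithm with loss at most $\Lambda$, stability bounds memorization by $O(N\Lambda^2/\beta^2)$ \cite{raginsky,aminian}, however little is learned. For $\beta\ge2$ our bound recovers this order, up to a logarithmic term, when the learned information is replaced by its largest possible value. For two-part codes, the argument of \cite{barron,zhang} bounds memorization by $\beta/(\beta-1)$ times an index of resolvability. That index is at least the complexity of an approximating model, so it does not show that only a small share of the model is memorized. We are not aware of an earlier bound in terms of the learned information. The effect of $\beta$ on the limiting test error is studied in \cite{zhu}.

Our proof compares a model with the average of two. This device gives fast rates in aggregation \cite{audibert}, and is used in \cite{eaton} to bound the disagreement of independently trained models. We apply it on a random recombination of the two training sets, similar to the supersample of \cite{steinke}. The new point is that averaging then saves \emph{information}, even when it saves no loss. We also use the discriminator formula for the Jensen--Shannon divergence \cite{gan}, a one-sided analogue of the identity of \cite{aminian}, and a covering argument from \cite{vv}.

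\section{Preliminaries and nomenclature}

Inputs and labels range over finite sets $\X$ and $\Y$, with $|\Y|\ge2$. A \emph{source} is any distribution $\pi$ on $\X\times\Y$. A dataset $\D=(z_1,\dots,z_N)$, with $z_i=(x_i,y_i)$ and $N\ge2$, is drawn i.i.d.\ from the source. A \emph{model} is a table $p(y|x)$ of rational probabilities, and its loss is $L_\D(p)=-\sum_i\log p(y_i|x_i)$.

Logarithms are natural unless a base is shown, and $\kl{c}{q}$ is the divergence between two Bernoulli distributions. We denote by $K$ the prefix complexity in nats, with the sizes of $\X$ and $\Y$ given to the universal machine. We use Kraft's inequality $\sum_pe^{-K(p)}\le1$, and the coding theorem: a lower semicomputable $\omega\ge0$ with $\sum_p\omega(p)\le1$ satisfies $\omega(p)=O(e^{-K(p)})$, and likewise in the presence of a condition \cite{lv}. Error terms are expressed through the logarithm of the length of the dataset,
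\[
\xi=\log\big(N\log_2|\X\times\Y|\big).
\]

Following \cite[Sections 3.2 and 4]{apms}, a \emph{$\beta$-sufficient statistic} of $\D$ is a model attaining
\[
C_\beta(\D)=\min_p\;L_\D(p)+\beta K(p).
\]
It is \emph{minimal} if it has the least complexity among these. The distance between tasks is
\[
d_\beta(\D_1\to\D_2)=\max_{p_1}\min_{p_2}K(p_2|p_1),
\]
where $p_i$ ranges over the $\beta$-minimal sufficient statistics of $\D_i$. A \emph{selection} is any map $\D\mapsto\hat p$ that picks a $\beta$-sufficient statistic, minimal or not.

\section{Memorized and Learned Information of a Task}
\label{sec:mem}

Kolmogorov complexity and Shannon information appear in \cite[Section 5.1]{apms} as two instances of one definition. Applied to the same model, they count different things. The first counts every bit, and the second only the bits that change when the dataset is drawn again.

\begin{definition}
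\label{def:mem}
The \emph{memorized} and the \emph{learned} information of a selection, for the source $\pi$, are
\[
\Mem=I(\hat p;\D)=H(\hat p),\qquad \Lrn=\E[K(\hat p)]-\Mem .
\]
\end{definition}

\noindent By Kraft's inequality, $\Lrn\ge0$. The following proposition justifies the names: what is memorized is what remains to be described once the source is known.

\begin{proposition}
\label{prop:names}
If $\beta\ge1$ and $\pi$ has rational values, then
\[
\Mem=\E[K(\hat p\,|\,\pi)]+O(\xi),\qquad \Lrn=\E[K(\hat p)-K(\hat p\,|\,\pi)]+O(\xi).
\]
\end{proposition}

\noindent Our main result says that a sufficient statistic can memorize only in proportion to what it learns. For $\Lambda>0$ and $\beta>1$, set
\begin{equation}
\label{eq:rho}
\kappa=\frac{\Lambda+4}{\beta-1},\qquad
\rho=\min\Big\{3\kappa,\;1+\frac{\Lambda/\log2+7}{\beta-1}\Big\}.
\end{equation}

\begin{theorem}[Memorization is bounded by learning]
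\label{thm:main}
Let $\beta>1$ and $\Lambda=\log(N|\Y|)$. For every source and every selection:
\begin{enumerate}
\item $\Mem\le\rho\,\Lrn+O((1+\kappa)\xi)$.
\item If $2\kappa\le t\le1/6$, then $\Mem\le\big(\tfrac12+O(t)\big)\,\kappa\,\Lrn+O(\xi/t)$.
\end{enumerate}
The implied constants depend only on the universal machine.
\end{theorem}

\noindent Thus, for $\beta\gg\log(N|\Y|)$, a model whose expected complexity is much larger than $\xi$ has a vanishing memorized share. For fixed $\beta$, a share of at least $1/(1+\rho)$ is learned, up to the error term.

\begin{example}[Random labels]
If inputs and labels are uniform and independent, then $K(\pi)=O(1)$, so $\Lrn=O(\xi)$ by Proposition~\ref{prop:names}. Theorem~\ref{thm:main} then leaves room for only $O((1+\kappa)\xi)$ memorized nats. This is the transition at $\beta=1$ described in \cite{apms}.
\end{example}

\subsection{Long Tails and the Transition at $\beta\approx\log N$}

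Random labels are not the worst case. A memorized nat can save more than one nat of loss, provided that the model has first learned where \emph{not} to apply it.

\begin{example}[Long tail]
\label{ex:tail}
Let $\X=\{1,\dots,N\}$, $\Y=\{0,1\}$ and $h=\lceil\log^4N\rceil$. The \emph{head} $W$ consists of $m=\lceil\mu h\rceil$ inputs, drawn independently and uniformly once and for all. With probability $h/N$ the source emits a \emph{tail} example, which is a uniform input with label $1$. Otherwise it emits a uniformly chosen head input with label $0$.
\end{example}

\noindent A good model for this source is a filter in the sense of \cite{bloom}; see \cite{guo} for a rate-distortion analysis of filters. It predicts $1$ on a pseudorandom set of density $q$, chosen to avoid the head and to contain a fraction $c$ of the observed tail. Avoiding the head is learning, and containing the tail is memorization.

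\begin{proposition}
\label{prop:tail}
Let $N\to\infty$, with $\beta\ge1$ and $(\log N)/\beta\to\epsilon\in(0,\infty]$. Fix $q\in(0,1)$, and set
\[
c=\frac{q}{q+(1-q)e^{-\epsilon}},\qquad \mu=\frac cq-1 .
\]
For all but a vanishing fraction of the heads in Example~\ref{ex:tail}, every selection satisfies
\[
\Mem\ge\big(\kl cq-o(1)\big)h,\qquad \Lrn\le\Big(\mu\log\frac1{1-q}+o(1)\Big)h .
\]
As $q\to0$, the ratio of the two coefficients tends to $\dfrac{\epsilon}{1-e^{-\epsilon}}-1\ge\dfrac\epsilon2$.
\end{proposition}

\noindent For finite $\epsilon$ we have $\kappa\to\epsilon$ and $\xi=o(h)$. So, for every value of $\kappa$, the best coefficient in Theorem~\ref{thm:main} lies between $\kappa/2$ and $3\kappa$, and the constant $\frac12$ in part~2 cannot be lowered. The case $\epsilon=\infty$ covers every $\beta=o(\log N)$, including $\beta=1$. There the memorized share of every minimal sufficient statistic can be made arbitrarily close to one.

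\subsection{The Optimal Constant at a Fixed Level}

A filter can be enlarged gradually. The extremal source for fixed $\beta$ is one where learning comes in indivisible units.

\begin{example}[Experts]
\label{ex:experts}
Fix $\beta>1$ and $\delta\in(0,1)$. Let $|\Y|=2^B$, and set
\[
d=\Big\lfloor\frac{(1-\delta)B}{\beta}\Big\rfloor,\quad a=B-d,\quad
N_0=\Big\lfloor\frac{(1-\delta)a}{1-1/\beta}\Big\rfloor,\quad m=B^3,\quad N=mN_0 .
\]
There are $m$ topics, each with $2^{B^3}$ experts. Once and for all, each expert is independently declared \emph{competent} with probability $2^{-a}$. To emit an example, the source draws a uniform topic and a uniform set $V\subset\Y$ of $2^d$ valid answers. The experts on that topic independently give advice, uniform in $V$ if they are competent and uniform in $\Y\setminus V$ otherwise. The input is the topic together with all the advice. The label is a further uniform element of $V$.
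\end{example}

\noindent Naming a competent expert costs $a$ bits, and naming one who happens to match all the labels of the topic costs about $dN_0$ more. The parameters are set so that a second expert is not quite worth the price.

\begin{proposition}
\label{prop:experts}
Let $B\to\infty$. With probability $1-o(1)$ over the choice of competent experts, every selection satisfies
\[
\Lrn\le(1+o(1))\,ma\log2,\qquad \Mem\ge\big((1-\delta)^2-o(1)\big)\frac{B}{\beta-1}\,ma\log2 .
\]
\end{proposition}

\noindent Here $\xi=o(ma)$ and $\rho=(1+o(1))B/(\beta-1)$. Since $\delta$ is arbitrary, the leading term $\log_2(N|\Y|)/(\beta-1)$ of $\rho$ is optimal for every fixed $\beta>1$.

\section{Distance between Two Samples of a Source}
\label{sec:distance}

When $\beta$ is a large multiple of $\log N$, nearly all of a sufficient statistic is information about the source. One might conclude that two samples of the source are close as tasks. This is false: their statistics can hold \emph{different} information about the source.

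\begin{theorem}
\label{thm:distance}
In the setting of Proposition~\ref{prop:tail}, let $k^*=\mu\log\frac1{1-q}+\kl cq$, and let $\D_1,\D_2$ be independent samples of size $N$ with the same random head. With probability $1-o(1)$, every $\beta$-sufficient statistic of either sample has complexity $(k^*+o(1))h$, and
\[
d_\beta(\D_1\to\D_2)=(k^*+o(1))\,h .
\]
\end{theorem}

\noindent To first order, solving $\D_1$ is of no help in describing an optimal solution of $\D_2$. This holds for every $\epsilon>0$, although the memorized share is $O(\epsilon)$ by Theorem~\ref{thm:main}. Exponentially many sets avoid the head equally well, and the small memorized part decides which one is used.

\section{Memorization in the Model Parameters}
\label{sec:weights}

We now turn to the setting of \cite[Section 5]{apms}. Fix a model class $p_w(y|x)\ge e^{-\Lambda}$, with $w$ in a finite set or a Euclidean space, and a pre-distribution $P(w)$. A training algorithm maps $\D$ to a post-distribution $Q(w|\D)$, and has complexity
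\[
C_\beta(\D;P,Q)=\E_{w\sim Q(w|\D)}[L_\D(p_w)]+\beta\,\KL{Q(w|\D)}{P(w)} .
\]
We assume that this has finite expectation. With $\bar Q=\E_\D[Q(w|\D)]$, the expected information in the parameters is the sum of
\[
\Mem=I(w;\D)\qquad\text{and}\qquad\Lrn=\KL{\bar Q}{P}.
\]
The second term measures how far training moves the parameters from $P$ in a way that does not depend on the draw. Without further assumptions the two terms are unrelated, since $P$ may equal $\bar Q$. What relates them is competition with an ensemble.

\begin{definition}
The \emph{ensemble class} consists of the models $p_{w,w'}=\frac12(p_w+p_{w'})$, with pre-distribution $P\otimes P$. Let $C^*_\beta(\D)$ be the infimum of the complexity over all post-distributions, on either the original class or the ensemble class. The \emph{excess} of the training algorithm is
\[
s=\tfrac1\beta\,\E_\D\big[C_\beta(\D;P,Q)-C_\beta^*(\D)\big]\ge0 .
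\]
\end{definition}

\begin{theorem}
\label{thm:general}
Let $\beta>1$, and let $\kappa,\rho$ be as in \eqref{eq:rho}. For every source and every training algorithm:
\begin{enumerate}
\item $\Mem\le\rho\,(\Lrn+s)+2s$.
\item If $2\kappa\le t\le1/6$, then $\Mem\le\big(\tfrac12+O(t)\big)\,\kappa\,\Lrn+O(s/t)$, with absolute constants.
\end{enumerate}
\end{theorem}

\noindent Theorem~\ref{thm:main} follows because the average of two programs is a program, which makes the excess logarithmic.

The mechanism is as follows. Train two models on independent datasets, and form a third dataset by taking each example from one or the other at random. The pair holds less information about the third dataset than a single model holds about its own, because it does not record which member is responsible for which example. Call this saving $J$. Averaging the two models adds at most $J$ to the loss, and requires a second copy of the learned information. If the ensemble is no better than the original, then $(\beta-1)J\le\beta\,\Lrn$. It remains to show that any memorization worth its cost makes $J$ large.

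\subsection{Connections with Generalization}

\begin{corollary}
\label{cor:gap}
In the setting of Theorem~\ref{thm:general}, let $\D_{\rm test}$ be a fresh sample of size $N$. If $\beta\ge2$, then
\[
\E\big[L_{\D_{\rm test}}(p_w)-L_\D(p_w)\big]\le12(\Lambda+4)(\Lrn+s)+2\beta s .
\]
\end{corollary}

\noindent For comparison, the PAC-Bayes bound of \cite[Section 5.2]{apms}, rescaled to a loss in $[0,\Lambda]$ with $\beta\ge\Lambda$, bounds the same gap by a multiple of $(\Lambda/\beta)\,\E[L_\D]+\beta(\Mem+\Lrn)$. Corollary~\ref{cor:gap} involves neither the training loss nor the memorized information. In exchange, it is useful only when the excess is small.

\section{Discussion and Open Problems}

A complexity penalty with $\beta>1$ does not exclude memorization, but it ties memorization to learning at a rate of order $\log(N|\Y|)/(\beta-1)$. The examples that attain this rate involve rare events, on which a model can lose about $\log(N|\Y|)$ nats at once.

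Several questions remain. When $\beta$ is comparable to $\log N$, we have determined the rate only within a constant factor. For fixed $\beta$, our extremal source has many labels; with binary labels we show that the ratio is unbounded, but not how fast it grows. The upper bounds hold in expectation and say nothing at $\beta=1$. Finally, we do not claim that networks trained by SGD have small excess. For them, Theorem~\ref{thm:general} gives an alternative: either memorization obeys the bound, or some post-distribution on at most two networks has lower complexity.

\begin{thebibliography}{99}\small
\bibitem{apms} A. Achille, G. Paolini, G. Mbeng, and S. Soatto. The information complexity of learning tasks, their structure and their distance. arXiv:1904.03292, 2019.
\bibitem{aminian} G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. In \emph{NeurIPS}, 2021.
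\bibitem{audibert} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{NIPS}, 2007.
\bibitem{barron} A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inf. Theory}, 37(4), 1991.
\bibitem{bassily} R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff. Learners that use little information. In \emph{ALT}, 2018.
\bibitem{bloom} B. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Commun. ACM}, 13(7), 1970.
\bibitem{brown} G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? In \emph{STOC}, 2021.
\bibitem{eaton} E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, and J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.
\bibitem{feldman} V. Feldman. Does learning require memorization? A short tale about a long tail. In \emph{STOC}, 2020.
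\bibitem{fkl} V. Feldman, G. Kornowski, and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
\bibitem{gan} I. Goodfellow et al. Generative adversarial nets. In \emph{NIPS}, 2014.
\bibitem{guo} A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{lv} M. Li and P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, 4th edition, 2019.
\bibitem{lin} J. Lin. Divergence measures based on the Shannon entropy. \emph{IEEE Trans. Inf. Theory}, 37(1), 1991.
\bibitem{morris} J. X. Morris, C. Sitawarin, C. Guo, N. Kokhlikyan, G. E. Suh, A. M. Rush, K. Chaudhuri, and S. Mahloujifar. How much do language models memorize? arXiv:2505.24832, 2025.
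\bibitem{raginsky} M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, and A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. In \emph{IEEE Information Theory Workshop}, 2016.
\bibitem{steinke} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.
\bibitem{vv} N. Vereshchagin and P. Vit\'anyi. Rate distortion and denoising of individual data using Kolmogorov complexity. \emph{IEEE Trans. Inf. Theory}, 56(7), 2010.
\bibitem{zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34(5), 2006.
\bibitem{zhu} X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. In \emph{COLT}, 2025.
\end{thebibliography}

\appendix
\section{Proofs}

The first lemma adapts the principle that many descriptions imply a shorter one \cite{vv}.

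\begin{lemma}
\label{lem:count}
For every dataset $\D$, every $\beta\ge1$ and every $k\ge2$,
\[
\sum_{p:\,K(p)\le k}e^{-K(p)-L_\D(p)/\beta}\le e^{-C_\beta(\D)/\beta+O(\xi+\log k)} .
\]
Moreover, every $\beta$-sufficient statistic $p$ satisfies $K(p|\D)=O(\xi)$.
\end{lemma}

\begin{proof}
Let $2^n$ be the number of datasets of size $N$, so that $\xi=\log n$. Fix integers $i\ge1$, $j\ge0$ and $0\le l\le n+1$, and let $\tau=2^{-j}$. Say that a model \emph{fits} a dataset if its loss is at most $l\log2$; this is decidable. Enumerate the at most $2^i$ models that have a program of at most $i$ bits. We mark some of them as they appear. After $t$ models, let $f(\D)$ be the number of them that fit $\D$, and let
\[
\Phi=2^{-n}\sum_{\D\text{ fitted by no marked model}}(1+\tau)^{f(\D)}+\frac{\#\text{marked}+\tau(2^i-t)}{\tau2^i}.
\]
Initially $\Phi=2$. Marking the next model with probability $\tau$ does not increase $\Phi$ in expectation, since $(1-\tau)(1+\tau)\le1$. So we can computably keep $\Phi\le2$. Then at most $2^{i-j+1}$ models are marked. Since $1+\tau\ge2^\tau$, every dataset with $f(\D)>2^j(n+1)$ is fitted by a marked model. A marked model is described by its rank and by $i,j,l,N$.

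Let $f_{il}\ge1$ be the final count for our dataset, and take the largest $j$ with $f_{il}>2^j(n+1)$. We obtain a fitting model of complexity at most $\log(2^i/f_{il})+O(\xi+\log i)$. If there is no such $j$, any of the $f_{il}$ models has this property. Hence
\begin{equation}
\label{eq:count}
f_{il}\,2^{-i-l/\beta}\le e^{-C_\beta(\D)/\beta+O(\xi+\log i)} .
\end{equation}
Group the models with loss at most $N\log|\Y|$ by $i=K(p)/\log2$ and $l=\lceil L_\D(p)/\log2\rceil$, and sum \eqref{eq:count} over the $O(kn)$ groups. The other models contribute at most $|\Y|^{-N/\beta}$ by Kraft's inequality. This is $O(e^{-C_\beta(\D)/\beta})$, as the uniform model shows.

Comparison with the uniform model also shows that a sufficient statistic has complexity $O(1)$, or else has loss at most $N\log|\Y|$ and complexity $O(n)$. In the second case \eqref{eq:count} gives $f_{il}\le e^{O(\xi)}$ for its group. Given $\D$, it is then described by $i$, $l$ and its rank among the fitting models.
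\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:names}]
Kraft's inequality gives $H(\hat p)\le\E[K(\hat p|\pi)]$. Conversely, $\omega(p)=\sum_\D\pi^N(\D)e^{-K(p|\D)}$ is lower semicomputable given $\pi$ and $N$, and has total mass at most one. By Lemma~\ref{lem:count}, $\omega(p)\ge e^{-O(\xi)}\Pr(\hat p=p)$. The coding theorem gives $K(p|\pi)\le-\log\Pr(\hat p=p)+O(\xi)$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Theorem~\ref{thm:general}, which is proved independently below. Every sufficient statistic has complexity at most $k=N\log|\Y|+O(1)$. Let $w$ range over the models with $K(w)\le k$, and let $P(w)=e^{-K(w)}/Z$, where $\Omega(1)\le Z\le1$. Set
\[
p_w=\Big(1-\frac1N\Big)w+\frac1{N|\Y|},\qquad Q(w|\D)=\delta_{\hat p}.
\]
Then $p_w\ge e^{-\Lambda}$ and $L_\D(p_w)\le L_\D(w)+2$, so $C_\beta(\D;P,Q)\le C_\beta(\D)+2$. The two definitions of $\Mem$ agree, and $\KL{\bar Q}{P}=\Lrn+\log Z\le\Lrn$, with $\Lrn$ as in Definition~\ref{def:mem}.

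It remains to show that $s=O(\xi)$. By the Gibbs variational principle, the least complexity on the ensemble class is
\[
-\beta\log\sum_{w,w'}P(w)P(w')\,e^{-L_\D(p_{w,w'})/\beta}.
\]
By the coding theorem, the pairs with $p_{w,w'}=p$ have total weight at most $e^{-K(p)+O(\log N)}$. Any such $p$ has $K(p)\le2k+O(\log N)$. So Lemma~\ref{lem:count} bounds the last display below by $C_\beta(\D)-O(\beta\xi)$. The same argument applies to the original class.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
We use two facts. If $n\hat c$ is binomial with parameters $n$ and $q'$, then $\E\,e^{n\kl{\hat c}{q'}}\le n+1$, because each value of $\hat c$ has probability at most $e^{-n\kl{\hat c}{q'}}$. Also, if $\sum_p\omega(p)\le1$ and $F(p)\ge0$ are random variables with $\E F(p)\le N$, then by Markov's inequality, with probability at least $1-1/N$,
\begin{equation}
\label{eq:test}
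-\log\omega(p)\ge\log F(p)-2\log N\quad\text{for all }p .
\end{equation}

Let $n$ be the number of tail examples. With probability $1-O(N^{-1/2})$ over the head and the sample, $|n-h|\le h^{2/3}$, the $m+n$ head and tail inputs are distinct, and each head input occurs at least $N/(2m)$ times. We work on this event. Let $k^*$ be as in Theorem~\ref{thm:distance}, and interpret $\infty\cdot0$ as $0$.

\emph{A good model.} Include each input in a set independently with probability $q$. The set avoids the head and contains exactly $\lceil cn\rceil$ tail inputs with probability $\alpha=e^{-(k^*+o(1))h}$. There are at most $N^{m+n}$ configurations of head and tail. By a union bound, some list of $O((m+n)\alpha^{-1}\log N)$ sets contains such a set for every configuration. The first shortest list of this kind is computable from $N,m,n,\lceil cn\rceil$. Take a suitable set from it, and let $p(1|x)$ be $1$ on the set and $1/N$ elsewhere. The loss is at most $2+(1-c)n\log N$, so
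\begin{equation}
\label{eq:tail-upper}
C_\beta(\D)/\beta\le\big(k^*+\epsilon(1-c)+o(1)\big)h .
\end{equation}

\emph{All optimal models.} For any model $p$, let $S_p=\{x:p(1|x)>(\log^{10}N)/N\}$. Let $q_p$ be the density of $S_p$, and $c_p$ the fraction of tail inputs that it contains. Apply \eqref{eq:test} with $\omega=e^{-K}$ and
\begin{equation}
\label{eq:F}
F(p)=\mathbf 1[S_p\cap W=\emptyset]\,(1-q_p)^{-m}\,e^{n\kl{c_p}{q_p}} .
\end{equation}
Now let $p$ be a sufficient statistic. Its loss is $O(\beta h)=O(\log^5N)$ by \eqref{eq:tail-upper}. A head input in $S_p$ would cost $\Omega(\log^6N)$, so $S_p\cap W=\emptyset$. Therefore
\begin{equation}
\label{eq:tail-lower}
K(p)\ge m\log\frac1{1-q_p}+n\,\kl{c_p}{q_p}-o(h),\qquad L_\D(p)\ge(1-o(1))(1-c_p)\,n\log N .
\end{equation}
Consider the function $\mu\log\frac1{1-q'}+\kl{c'}{q'}+\epsilon(1-c')$ on $[0,1]^2$. Minimizing over $c'$ replaces its last two terms by
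\[
g(q')=-\log\big(q'+(1-q')e^{-\epsilon}\big).
\]
The result is strictly convex in $q'$, and by the choice of $\mu$ its derivative vanishes at $q$. So the unique minimizer is $(q,c)$, with value $k^*+\epsilon(1-c)$. By compactness and lower semicontinuity, \eqref{eq:tail-upper} and \eqref{eq:tail-lower} force
\begin{equation}
\label{eq:limits}
q_p\to q,\qquad c_p\to c,\qquad K(p)/h\to k^*,
\end{equation}
uniformly over sufficient statistics, on an event of probability $1-O(N^{-1/2})$.

\emph{The two kinds of information.} For all but a vanishing fraction of heads, this event has conditional probability at least $1-N^{-1/4}$. Fix such a head and a selection. Apply \eqref{eq:test} with $\omega(p)=\Pr(\hat p=p)$ and $F(p)=e^{n\kl{c_p}{q_p}}$. With probability $1-o(1)$ we get $-\log\omega(\hat p)\ge(\kl cq-o(1))h$, which gives the bound on $\Mem$.

Comparison with the constant model $p(1|x)=1/N$ shows that $K(\hat p)=O((n+1)\log N)$ always. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1)$ to $\E[K(\hat p)]$. Hence $\E[K(\hat p)]=(k^*+o(1))h$, which gives the bound on $\Lrn$.

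Finally, let $q\to0$. For finite $\epsilon$ we have $\kl cq\sim q(\epsilon e^\epsilon-e^\epsilon+1)$ and $\mu\log\frac1{1-q}\sim q(e^\epsilon-1)$. For $\epsilon=\infty$, the first coefficient is $\log(1/q)$ and the second is at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:experts}]
Constants may depend on $\beta$ and $\delta$. Let $\theta$ record which experts are competent, and let $N_j$ be the number of examples on topic $j$. Call an event \emph{negligible} if it has probability $e^{-\Omega(B^{1/3})}$. Outside a negligible event, $|N_j-N_0|\le B^{2/3}$ for all $j$.

\emph{A good model.} Given the topics, valid sets and labels, each expert on topic $j$ is independently competent and right on all its examples with probability $2^{-a-dN_j}$. Outside a negligible event, each topic has such an expert among its first $B2^{a+dN_j}$. Following these experts gives zero loss, and their indices take $ma+dN+O(m\log B)$ bits. On the negligible event we use the uniform model. By Markov's inequality, with probability $1-o(1)$ over $\theta$,
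\begin{equation}
\label{eq:exp-upper}
\Lrn+\Mem+\E[L_\D(\hat p)]/\beta=\E[C_\beta(\D)]/\beta\le(ma+dN)\log2+o(ma).
\end{equation}

\emph{How many valid answers a model can find.} Fix a model $p$ and a topic $j$, and draw both $\theta$ and one example on that topic. Since $|V|/|\Y|=2^{-a}$, the advice is uniform given $V$. Thus $x$ is independent of $V$.

Call a label $y$ \emph{heavy} if $p(y|x)>2^{-\sqrt B}$. Let $R$ be the number of heavy labels in $V$. A union bound gives $\Pr(R\ge k)\le2^{-(a-\sqrt B)k}$.

Let $\beta'=\beta/(1-\delta/2)$, and let $U$ be the sum of $p(y|x)^{1/\beta'}$ over the other labels in $V$. Its terms are at most $1/\lambda$, where $\lambda=2^{\sqrt B/\beta'}$. By concavity, $\E[U|x]\le2^{d-B/\beta'}\le2^{-\delta B/(2\beta)}$. Exponential moments of a sum sampled without replacement are at most those with replacement \cite[Theorem 4]{hoeffding}. So $\E[e^{\lambda U}|x]\le\exp(2\lambda\E[U|x])\le2$ for large $B$. Define
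\[
k_j(p)=\max\{k\ge0:\Pr(R\ge k\,|\,\theta)\ge B^{-k}\},\qquad u_j(p)=\E[U|\theta],
\]
and let $a'=a-\sqrt B-\log_2B-1$. Markov's inequality gives $\Pr(k_j=k)\le2^{-(a'+1)k}$, so $\E\,2^{a'k_j}\le2$. Jensen's inequality gives $\E\,e^{\lambda u_j}\le2$. These variables are independent across topics. Hence, with probability at least $1-2/B$ over $\theta$,
\begin{equation}
\label{eq:exp-kraft}
\sum_pe^{-K(p)}\,2^{a'\sum_jk_j(p)}\le B2^m,\qquad \sum_pe^{-K(p)}\,e^{\lambda\sum_ju_j(p)}\le B2^m .
\end{equation}

Fix $\theta$ satisfying \eqref{eq:exp-upper} and \eqref{eq:exp-kraft}. Let $\omega(p)=\Pr(\hat p=p)$ and $v=\Lrn/(ma\log2)$. Since $K(\hat p)$ is bounded by a polynomial in $B$, so is $\sum_jk_j(\hat p)$, and $u_j(\hat p)\le1/B$ for large $B$. Also $\Lrn=\E\log(\omega(\hat p)e^{K(\hat p)})$, so Jensen's inequality and the first bound in \eqref{eq:exp-kraft} give
\[
a'\log2\cdot\E\sum_jk_j(\hat p)\le\Lrn+\log(B2^m).
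\]
By the concentration of the $N_j$, it follows that
\begin{equation}
\label{eq:exp-k}
\E\sum_jN_j\,\big(k_j(\hat p)-1\big)\le N\big(v-1+o(1+v)\big).
\end{equation}

\emph{The lower bound.} Let $b\in\{\beta,\beta'\}$ and $\gamma=1-1/b$, and fix $p$ with $\omega(p)>0$. By concavity, the heavy labels contribute at most $R^\gamma$ to $\sum_{y\in V}p(y|x)^{1/b}$. Moreover, $\E[R^\gamma|\theta]\le k_j^\gamma+\sum_{k>k_j}B^{-k}$. So, for a fresh example on topic $j$,
\[
\E\big[p(y|x)^{1/b}\big]\le2^{-d}\big(k_j^\gamma+3/B\big)\le2^{-d+\gamma(k_j-1)}e^{3/B}=:\Phi_j(p).
\]
The last inequality uses $k\le2^{k-1}$ when $k_j\ge1$, and $B\ge6$ when $k_j=0$. Consequently the sum $\sum_p\omega(p)\,e^{-L_\D(p)/b}\prod_j\Phi_j(p)^{-N_j}$ has expectation at most one. Keep only the term $p=\hat p$, and apply Jensen's inequality and \eqref{eq:exp-k}:
\begin{equation}
\label{eq:exp-lower}
\Mem+\E[L_\D(\hat p)]/b\ge dN\log2-\gamma N\log2\cdot\big(v-1+o(1+v)\big).
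\end{equation}
For $b=\beta$ we have $\gamma N=(1-\delta+o(1))ma$. Comparison with \eqref{eq:exp-upper} gives $\delta(v-1)\le o(1+v)$, that is, $v\le1+o(1)$.

Now subtract \eqref{eq:exp-lower} with $b=\beta'$ from \eqref{eq:exp-upper}. This gives $\E[L_\D(\hat p)]=O(mB)$, and hence $\Mem\ge dN\log2-O(mB)$. Finally, $dN/(ma)=((1-\delta)^2-o(1))B/(\beta-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
We use the notation of the proof of Proposition~\ref{prop:tail}. The claim on complexities is part of \eqref{eq:limits}, and it implies $d_\beta\le(k^*+o(1))h$. Choose a minimal sufficient statistic $p_1$ as a function of $\D_1$. Let $A_1=S_{p_1}$, and let $A_0$ be its complement.

For $i\in\{0,1\}$, let $n^i$ be the number of tail inputs of $\D_2$ in $A_i$. For a model $p$, let $q^i_p$ be the density of $S_p$ within $A_i$, and $c_p^i$ the fraction of those $n^i$ inputs that lie in $S_p$. Given $W$ and $\D_1$, the tail inputs of $\D_2$ are independent and uniform. So $n^1/h\to q$ and $n^0/h\to1-q$ in probability.

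For the same reason, \eqref{eq:test} still applies if the last exponent in \eqref{eq:F} is replaced by $\sum_in^i\,\kl{c_p^i}{q_p^i}$. Repeat the derivation of \eqref{eq:tail-lower}, minimize over each $c^i_p$, and compare with \eqref{eq:tail-upper}. With probability $1-o(1)$, and uniformly over sufficient statistics $p_2$ of $\D_2$, the pair $(q^1_{p_2},q^0_{p_2})$ approaches the set of solutions of
\[
q\,g(q^1)+(1-q)\,g(q^0)\le g(q),\qquad q\,q^1+(1-q)\,q^0=q .
\]
As $g$ is strictly convex, the only solution is $q^1=q^0=q$. Writing $\sigma(p,p')$ for the density of the complement of $S_p\cup S_{p'}$, we obtain $\sigma(p_1,p_2)\to(1-q)^2$.

Now apply \eqref{eq:test} to pairs, with $\omega(p,p')=e^{-K(p)-K(p'|p)}$ and
\[
F(p,p')=\mathbf 1[(S_p\cup S_{p'})\cap W=\emptyset]\;\sigma(p,p')^{-m}\;e^{n_1\kl{c_p}{q_p}+n_2\kl{c_{p'}}{q_{p'}}},
\]
where $n_1,c_p$ refer to the tail of $\D_1$ and $n_2,c_{p'}$ to that of $\D_2$. Together with \eqref{eq:limits}, this gives $K(p_1)+K(p_2|p_1)\ge(2k^*-o(1))h$ for every $p_2$. Subtracting $K(p_1)$ completes the proof.
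\end{proof}

Let $\psi(v)=\log\cosh v$. Its Legendre transform, for $|\theta|\le1$, is
\[
\psi^*(\theta)=\tfrac12\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big].
\]

\begin{lemma}
\label{lem:cosh}
We have $\psi(v)\ge v^2/(2+|v|)$. Moreover, if $b=(\Lambda+4)/\log2$, $|u|\le\Lambda/2$ and $0<\lambda\le1$, then
\[
\psi(\lambda u)\le\frac{\lambda\,\psi(u)}{1+\frac2b\left(\frac1\lambda-1\right)} .
\]
\end{lemma}

\begin{proof}
We may assume $u,v>0$. From $(1+e^{2v})/2\ge(1+v/2)^2$ we get $\tanh v\ge1-(1+v/2)^{-2}$. Integrating gives the first claim.

Next, $\psi(1+\psi)\le v^2$. For $v\le\sqrt2$ this follows from $\psi\le v^2/2\le1$, and for $v\ge\sqrt2$ from $\psi\le v-\frac12$. The entropy of a Bernoulli$(x)$ variable is at most $2\sqrt{x(1-x)}$ bits \cite{lin}. Taking $x=(1+\tanh v)/2$, we get
\[
v\psi'-\psi=\psi^*(\tanh v)\ge(1-e^{-\psi})\log2\ge\frac{\psi\log2}{1+\psi}\ge\frac{\psi^2\log2}{v^2}.
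\]
This says that $v/\psi(v)-(\log2)/v$ is nonincreasing. Comparing its values at $\lambda u$ and $u$,
\[
\frac{\lambda u}{\psi(\lambda u)}\ge\frac u{\psi(u)}\Big[1+\frac{\psi(u)\log2}{u^2}\Big(\frac1\lambda-1\Big)\Big].
\]
By the first claim, $\psi(u)\log 2/u^2\ge2/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $(w,\D)$ and $(w',\D')$ be independent runs of the algorithm. For $z=(x,y)$ in the support of $\pi$, define
\[
\ell(z)=-\tfrac1\beta\log p_w(y|x),\qquad r_i(z)=\frac{\Pr(z_i=z\,|\,w,z_{<i})}{\pi(z)},
\]
and define $\ell',r_i'$ likewise from the second run. Note that $\E[r_i(z)]=1$ for each $z$. Write $\av f=\sum_i\sum_z\pi(z)\,\E[f_i(z)]$ and $\varphi(r)=r\log r-r+1$. By the chain rule and the independence of the examples,
\[
\Mem=\sum_iI(w,z_{<i};z_i)=\av{\varphi(r)} .
\]
After division by $\beta$, the expected training loss is $T=\av{r\ell}$, the generalization gap is $G=\av{(1-r)\ell}$, and the expected complexity is $T+\Mem+\Lrn$.

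Any joint law of parameters and a dataset with marginal $\pi^N$ defines, by conditioning, a competing post-distribution. Its expected complexity, divided by $\beta$, is at least $T+\Mem+\Lrn-s$. We use two competitors.

\emph{Forgetting.} Obtain $\tilde\D$ from $\D$ by replacing each example with a fresh one, independently with probability $t$. The competitor $(w,\tilde\D)$ has scaled loss $T+tG$ and the same marginal $\bar Q$. Hence
\begin{equation}
\label{eq:forget}
\Mem-I(w;\tilde\D)\le tG+s .
\end{equation}
The prefix $\tilde z_{<i}$ is obtained from $z_{<i}$ by independent randomization. Given $(w,z_{<i})$, the example $\tilde z_i$ has density $(1-t)r_i+t$ with respect to $\pi$. So data processing gives
\begin{equation}
\label{eq:dpi}
I(w;\tilde\D)=\sum_iI(w,\tilde z_{<i};\tilde z_i)\le\sum_iI(w,z_{<i};\tilde z_i)=\av{\varphi((1-t)r+t)} .
\end{equation}

\emph{Recombination.} Obtain $\D^\times$ by taking its $i$-th example to be $z_i$ or $z_i'$, according to independent fair coins. Set
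\[
J=\Mem-I(w,w';\D^\times),\quad \bar r=\frac{r+r'}2,\quad u=\frac\beta2(\ell'-\ell),\quad \Psi(\lambda)=\av{\bar r\,\psi(\lambda u)} .
\]
Then $|u|\le\Lambda/2$ and $p_{w,w'}=\sqrt{p_wp_{w'}}\cosh u$. Given $(w,z_{<i},w',z'_{<i})$, the $i$-th example of $\D^\times$ has density $\bar r_i$. By independence, $\av{r\ell'}=\av{r'\ell}=T+G$. So the competitor $((w,w'),\D^\times)$ on the ensemble class has scaled loss $T+G/2-\Psi(1)/\beta$. Its expected information in the parameters is $(\Mem-J)+2\,\Lrn$. Hence
\begin{equation}
\label{eq:cross}
J-\frac G2+\frac{\Psi(1)}\beta\le\Lrn+s .
\end{equation}

As in \eqref{eq:dpi}, $I(w,w';\D^\times)\le\av{\varphi(\bar r)}$. Put $\theta=(r-r')/(r+r')$, with $0/0=0$. For every $\lambda$,
\begin{equation}
\label{eq:js}
J\ge\Big\langle\frac{\varphi(r)+\varphi(r')}2-\varphi(\bar r)\Big\rangle=\av{\bar r\,\psi^*(\theta)}\ge\lambda\av{\bar r\theta u}-\Psi(\lambda)=\frac{\lambda\beta G}2-\Psi(\lambda).
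\end{equation}
In particular $J\ge0$. Since $w$ and $w'$ are independent and play symmetric roles, $2I(w;\D^\times)\le I(w,w';\D^\times)$. The pair $(w,\D^\times)$ is the forgetting competitor with $t=\frac12$, so \eqref{eq:forget} gives
\begin{equation}
\label{eq:pay}
\Mem\le G-J+2s .
\end{equation}

\emph{Part 1.} Let $b$ be as in Lemma~\ref{lem:cosh}, so that $b>1$. Let $\rho_0$ be the smaller of $2b/(\beta-1)$ and $(\beta+b)/(\beta-1)$. Then $\rho_0\le\rho$, and substituting either value shows that
\[
\rho_0\big[(\beta-1)(1+\rho_0)-1\big]\ge b\,(2+\rho_0).
\]
For $\lambda=\frac{2+\rho_0}{\beta(1+\rho_0)}$, this says $\frac1\lambda-1\ge b/\rho_0$. Lemma~\ref{lem:cosh} therefore gives $(1+\rho_0)\Psi(\lambda)\le\rho_0\Psi(1)/\beta$. Multiplying \eqref{eq:js} by $1+\rho_0$, we get
\[
(1+\rho_0)J\ge\Big(1+\frac{\rho_0}2\Big)G-\frac{\rho_0\Psi(1)}\beta .
\]
Rearranging and using \eqref{eq:cross},
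\begin{equation}
\label{eq:key}
G-J\le\rho_0\Big(J-\frac G2+\frac{\Psi(1)}\beta\Big)\le\rho\,(\Lrn+s).
\end{equation}
Together with \eqref{eq:pay}, this proves part 1.

\emph{Part 2.} Let $\chi(r)=\frac1t\big[(1-t)\varphi(r)-\varphi((1-t)r+t)\big]$ and $v(z)=\E[\ell(z)]-\ell(z)$. Since $G=\av{(r-1)v}$, inequalities \eqref{eq:forget} and \eqref{eq:dpi} give
\[
\Mem\le\av{(r-1)v-\chi(r)}+s/t .
\]
We have $\chi(1)=\chi'(1)=0$ and $\chi''(r)=\frac{1-t}{r((1-t)r+t)}>0$. On $(0,1+t]$ this is at least $1-3t$. Thus $\chi'(1+t)\ge t/2\ge\kappa\ge|v|$. So the concave function $(r-1)v-\chi(r)$ attains its maximum on $[0,1+t]$, where it is at most $v^2/(2(1-3t))$. With $V=\av{v^2}$, we obtain
\begin{equation}
\label{eq:var}
\Mem\le\frac V{2(1-3t)}+\frac st .
\end{equation}

To bound $V$, let $f=(\ell-\ell')^2\le\kappa^2$, so that $\av f=2V$. Since $\varphi(r)\ge(1-r)^2/2$ for $r\le1$, we have for all $r\ge0$
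\[
(1-r)f\le\kappa\varphi(r)+\frac{f^2}{2\kappa}\le\kappa\varphi(r)+\frac{\kappa f}2 .
\]
Hence $(2-\kappa)V\le\av{rf}+\kappa\,\Mem$. By symmetry and the first claim of Lemma~\ref{lem:cosh}, $\av{rf}=\av{\bar rf}\le2\kappa\Psi(1)/\beta$. By \eqref{eq:cross}, \eqref{eq:key} and $J\ge0$,
\[
\frac{\Psi(1)}\beta\le\Lrn+s+\frac{G-J}2\le\Big(1+\frac\rho2\Big)(\Lrn+s).
\]
Using part 1, we conclude that $(2-\kappa)V\le\kappa\big[(2+2\rho)(\Lrn+s)+2s\big]$. As $\rho\le3\kappa\le3t/2$, this gives $V\le(1+O(t))\,\kappa\,\Lrn+O(s)$. Substituting in \eqref{eq:var} proves part 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The left-hand side is $\beta G$. By \eqref{eq:key}, the inequality $J\le\Mem$, and part 1 of Theorem~\ref{thm:general}, we have $G\le2\rho(\Lrn+s)+2s$. For $\beta\ge2$, we have $2\beta\rho\le6\beta\kappa\le12(\Lambda+4)$.
\end{proof}

\end{document}
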